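\documentclass[leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\block}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\poly}{\mathrm{poly}(k)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mcmc}{\textsc{MCMCSampling}}

\begin{document}

\title{\Large Polynomial mixing time for $k$-subgraph sampling\\ on high-dimensional vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to draw a uniformly random connected induced subgraph on $k$ nodes is to run a Markov chain that exchanges one node at a time. The best general bounds on its mixing time contain a factor $k^{O(k)}$, even for regular graphs. We prove a bound that is polynomial in $k$ for vertex-transitive graphs with large degree, small codegrees, and few eigenvalues close to $1$, down to a scale set by $k$. On such a graph $G$ with $n$ nodes, the chain mixes in $k^{O(1)}\,t_G\ln n$ steps, where $t_G$ is the relaxation time of the simple random walk on $G$. The exponent is an absolute constant, and the degree does not appear. The result covers all hypercubes and tori of sufficiently large dimension, for $k\le n^{1/100}$. In particular, the single-cell dynamics on the lattice animals of $\Z^d$ mixes in polynomial time for every sufficiently large $d$. The proof combines canonical paths that build a subgraph in order of the heights of its branches with a spectral argument showing that random connected subgraphs rarely collide.
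\end{abstract}

\section{Introduction}

Connected induced subgraphs with $k$ nodes, or \emph{$k$-subgraphs}, are the graphlets of network analysis and the site animals of statistical physics. In both fields there are far too many of them to list, so they are sampled. The simplest sampler is a Markov chain that deletes one node and inserts another while keeping the subgraph connected. Its cost is governed by its mixing time.

Matsuno and Gionis~\cite{MG} analysed this chain with canonical paths. For a graph with $n$ nodes, maximum degree $\Delta$ and diameter $D$, they obtained the bound $O(k!\,k\,\Delta^k(D+k)\,n\ln n)$. Bressan~\cite{Bressan} later determined the dependence on the degrees. On a regular graph $G$, his bound is $k^{O(k)}\ln n$ times the mixing time of the simple random walk on $G$. This leaves the dependence on $k$ open: the factor $k^{O(k)}$ is guaranteed to be polynomial in $n$ only for $k=O(\ln n/\ln\ln n)$. Removing it requires assumptions on $G$, since there is no polynomial-time sampler for all graphs and all $k$ unless $\mathrm{RP}=\mathrm{NP}$~\cite{RMS}.

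We replace $k^{O(k)}$ by $k^{O(1)}$ on vertex-transitive graphs that satisfy two conditions. First, the degree is large, and any two nodes share only a small fraction of their neighbors. Second, the fraction of eigenvalues of the random-walk matrix above $1-1/t$ is $O(t^{-50}/\Delta)$ for $2\le t\le\sqrt k$. The second condition says that the graph is high-dimensional on the scale of a $k$-subgraph. Both conditions concern $G$ alone, and neither involves its $k$-subgraphs. Under them, the chain comes within distance $\varepsilon$ of the uniform distribution, from any start, after
\[
k^{O(1)}\;t_G\,\ln(n/\varepsilon)
\]
steps, where $t_G$ is the relaxation time of the simple random walk on $G$.

Like Matsuno and Gionis, we use canonical paths. They route along shortest paths and allow for the possibility that a constant fraction of all paths share one transition. Our paths dismantle one subgraph while building another, in a particular order: we traverse a breadth-first tree, and at each node we \emph{visit the branches of smaller height first}. Any branch that is still missing $h$ levels above the current node then has height at least $h-1$. If such branches have total weight $O(1/h)$, the congestion is at most $\prod_{h\le k}(1+O(1/h))=k^{O(1)}$.

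The $O(1/h)$ estimate is the behavior of a critical branching process. It holds because, in high dimension, two random subgraphs grown from adjacent nodes usually avoid each other. We prove this directly, by following the eigenvalues of a generating matrix along a differential equation.

The paper contributes the following.
\begin{itemize}
\item A mixing bound polynomial in $k$ for the Metropolis chain on $k$-subgraphs, on vertex-transitive graphs satisfying the two conditions (Theorem~\ref{thm:main}).
\item The same bound, under the same conditions, for the walks used by PSRW~\cite{PSRW} and by Bressan (Theorem~\ref{thm:psrw}).
\item A verification of the conditions for every sufficiently high Cartesian power of a connected vertex-transitive graph, and for vertex-transitive expanders with large degree and small codegrees. In both cases $k$ may be a small power of $n/\Delta$ (Corollaries~\ref{cor:powers} and~\ref{cor:expanders}).
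\item For all sufficiently large $d$, polynomial mixing of the single-cell dynamics on the site animals of $\Z^d$, and a lower bound on their number that is within a polynomial factor of the exponential growth rate (Corollary~\ref{cor:lattice}).
\end{itemize}
The exponent of $k$ and the required dimension are large constants, which we have not optimized. We prove nothing about lattices of low dimension.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:sampling} contains the analysis, Section~\ref{sec:families} applies it to families of graphs, and Section~\ref{sec:conclusion} lists what remains open. Proofs that do not appear in the text are given in Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

Random walks on $k$-subgraphs were used for graph mining by Bhuiyan et al.~\cite{GUISE}, who apply the Metropolis rule, and by Wang et al.~\cite{PSRW}, whose method PSRW walks on $(k-1)$-subgraphs. Mixing bounds were proved by Bressan et al.~\cite{BCKLP}, Agostini et al.~\cite{ABH}, Matsuno and Gionis~\cite{MG}, and Bressan~\cite{Bressan}. The last of these is the closest to our result. It applies to every graph, but carries the factor $k^{O(k)}$. So do the recursive sampler of~\cite{MG} and the exact sampler of~\cite{Bressan}.

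For large $k$, Read-McFarland and \v{S}tefankovi\v{c}~\cite{RMS} proved the hardness result quoted above. They, and Blanca et al.~\cite{BCP}, also gave efficient samplers for a different distribution, in which large subgraphs are exponentially penalized. Large lattice animals are routinely simulated by sequential Monte Carlo~\cite{HNG}, without a proved polynomial running time. To our knowledge, no mixing bound polynomial in $k$ was known for the $k$-subgraph walk on the hypercube, or on $\Z^d$ for any $d\ge2$.

Several of our tools have precedents. Canonical paths are due to Jerrum and Sinclair; see~\cite{Sinclair}. Caraceni and Stauffer~\cite{CS} used paths that shrink one plane tree while growing another, based on leaf-by-leaf growth of the kind studied by Luczak and Winkler~\cite{LW}. Those constructions use exact enumeration, which is unavailable here. Diagrammatic bounds and continuity arguments come from the lace expansion, with which Hara and Slade~\cite{HS90,HS92} treated bond trees and bond animals in high dimension. The derivation of the square-root bound~\eqref{eq:sqrt} from an avoidance estimate follows Tasaki and Hara~\cite{TH}. The recursion~\eqref{eq:KN} is that of Kozma and Nachmias~\cite{KN} for percolation. Replacing the lace expansion by an upper and a lower convolution inequality is an idea of Duminil-Copin and Panis~\cite{DCP}, developed further in~\cite{DMPS}. These two works are set in $\Z^d$. Our eigenvalue argument needs no coordinates, which is why it applies to general vertex-transitive graphs.

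\section{Subgraph sampling}\label{sec:sampling}

\subsection{Terminology and problem definition}

Throughout, $G=(V,E)$ is a finite, simple, connected, vertex-transitive graph with $n$ nodes and degree $\Delta$. We fix a node $o$ and an arbitrary total order on $V$. Let $P$ be the transition matrix of the simple random walk on $G$, let $\lambda_2$ be its second largest eigenvalue, and let $t_G=1/(1-\lambda_2)\ge\frac12$.

An \emph{animal} is a nonempty set $X\subseteq V$ that induces a connected subgraph. We write $d_X$ for the distance in that subgraph, and $N[X]$ for $X$ together with its neighbors. Two animals $X,Y$ are \emph{bridged by} $(u,v)$ if they are disjoint, $u\in X$, $v\in Y$, and $uv$ is the only edge between them.

For $2\le k<n$, let $V^{(k)}$ be the set of animals with $k$ nodes, and let $\pi$ be the uniform distribution on it. As in~\cite{MG}, the \emph{$k$-state graph} $G^{(k)}$ joins $H,H'\in V^{(k)}$ when $|H\cap H'|=k-1$. Its degrees satisfy $d(H)\le k^2\Delta$. The chain \mcmc{} stays at $H$ with probability $\frac12$. Otherwise it proposes a uniform neighbor $H'$ and accepts with probability $\min\{1,d(H)/d(H')\}$. It is reversible with respect to $\pi$. Its mixing time $\tau(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst start.

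\begin{problem}[Polynomial mixing]
Find conditions on $G$ under which $\tau(\varepsilon)$ is polynomial in $k$, $t_G$ and $\ln(n/\varepsilon)$.
\end{problem}

Our conditions have parameters $B\ge1$ and $\eta>0$.
\begin{itemize}
\item[(A1)] $\Delta\ge1/\eta$, and any two distinct nodes have at most $\eta\Delta$ common neighbors.
\item[(A2)] For every real $t$ with $2\le t\le\sqrt k$, at most $Bn/(\Delta t^{50})$ eigenvalues of $P$, counted with multiplicity, lie in $[1-1/t,1]$.
\end{itemize}
We assume both for the rest of this section and in Appendix~\ref{sec:proofs}, with $\eta$ sufficiently small in terms of $B$.

\subsection{Overview}

\block{Constants.}
The letter $C$ denotes an absolute constant, and $\poly$ denotes $k^C$; both may change from line to line. Four constants depend on $B$. They are chosen in the order $C_0$ (large), $k_0$ (large), $\delta$ (small), $\eta$ (small).

\block{Poincar\'e inequality.}
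A \emph{move} is an ordered pair $(H,H')$, adjacent in $G^{(k)}$, such that $H\cap H'$ is connected. For $f:V^{(k)}\to\mathbb R$ put
\[
\cD(f)=\frac1{\Delta|V^{(k)}|}\sum_{\text{moves }(H,H')}\bigl(f(H)-f(H')\bigr)^2 .
\]
Our goal is to prove
\begin{equation}\label{eq:goal}
\Var_\pi f\le\poly\;t_G\,\cD(f)\qquad\text{for all }f.
\end{equation}
We then use the standard fact that a lazy reversible chain with relaxation time $t_{\rm rel}$ and smallest stationary probability $\pi_{\min}$ has mixing time at most $\lceil t_{\rm rel}\ln(1/(\varepsilon\pi_{\min}))\rceil$~\cite[Chapter~12]{LP}.

\block{Breadth-first trees.}
For an animal $X$ and a root $x\in X$, let $\cT(X,x)$ be the tree in which the parent of $y\ne x$ is its smallest neighbor in $X$ that is closer to $x$ in the distance $d_X$. Its height is the \emph{radius} of $(X,x)$. The \emph{branch} at $y$ consists of $y$ and its descendants. Downward paths in the tree are shortest paths in $X$, and hence in every subset of $X$ that contains them. In particular, the radius of a branch equals its height. Also, if $U\subseteq X$ contains $x$ and is closed under taking parents, then $\cT(U,x)$ is the restriction of $\cT(X,x)$ to $U$.

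\block{Weights.}
Given $\beta>0$, set $z=\beta/\Delta$, $w(X)=z^{|X|-1}$, and
\[
\chi_j=\sum_{X\ni o}|X|^j\,w(X)\qquad(j=0,1,2),
\]
where $X$ ranges over animals. At most $(e\Delta)^{m-1}$ animals of size $m$ contain $o$~\cite{BCKL}, so $\chi_0\le\chi_1\le2$ for $\beta\le1/10$. As $\chi_1$ is an increasing polynomial in $\beta$, there is a unique $\beta_*>1/10$ with
\[
\chi_1(\beta_*)=10^4k .
\]
For $u\in V$, let $\rho^\beta_u$ be the distribution that gives each animal $X\ni u$ probability $|X|w(X)/\chi_1$. The expected size under $\rho_u^\beta$ is $\chi_2/\chi_1$.

\subsection{Geometry of weighted subgraphs}

For $m\ge1$ define the symmetric matrix
\[
S_m(x,y)=\beta\sum_{X\ni x,y:\ d_X(x,y)=m-1}w(X).
\]
Note that $S_1=\beta\chi_0I$. The first lemma says that a shortest path inside a weighted animal spreads out like a random walk in high dimension. It is the only place where (A2) is used directly.

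\begin{lemma}[Spread]\label{lem:spread}
There is $C_0=C_0(B)$ such that, for all $\beta\in[1/10,\beta_*]$ and $x,y\in V$,
\[
\sum_{v}S_m(x,v)\le2\quad(m\ge1),\qquad S_m(x,y)\le\frac{2C_0}{\Delta m^8}\quad(m\ge2).
\]
Moreover, $\beta\le2$, $\chi_0\le20$ and $\chi_2\le9\chi_1^3$ in this range.
\end{lemma}

\begin{lemma}[Avoidance]\label{lem:avoid}
Let $\beta,\beta'\in[1/10,\beta_*]$. Each of the following events has probability at most $C\delta$.
\begin{itemize}
\item[(a)] For a fixed edge $uv$, independent animals $X\sim\rho_u^\beta$ and $Y\sim\rho_v^{\beta'}$ are not bridged by $(u,v)$.
\item[(b)] For fixed nodes $u\ne x$ and a uniform neighbor $v$ of $u$, an animal $Y\sim\rho_v^\beta$ meets $N[\{x\}]$.
\item[(c)] For independent uniform neighbors $v,v'$ of a fixed node $u$, independent animals $Y\sim\rho_v^\beta$ and $Y'\sim\rho_{v'}^\beta$ satisfy $Y\cap N[Y']\ne\emptyset$.
\end{itemize}
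\end{lemma}

\begin{lemma}[Radius]\label{lem:radius}
Let $\psi(h)$ be the total weight, at $\beta=\beta_*$, of the animals $X\ni o$ such that $(X,o)$ has radius at least $h$. Then $\psi(h)\le C/(h+1)$ for all $h\ge0$.
\end{lemma}

For the rest of this section $\beta=\beta_*$, so that $1/(10\Delta)\le z\le2/\Delta$.

\subsection{Canonical paths}

\block{Building order.}
In $\cT(X,x)$, sort the children of every node by increasing height of their branches, breaking ties by the order on $V$. List the nodes in the resulting preorder, and let $X_x[j]$ be the set of the first $j$ nodes. For $1\le j\le|X|$, this set contains $x$ and is closed under taking parents.

Fix an animal $U\ni x$ of size $j\le k$ and a node $u\in U$. Consider the animals $X$ for which $X_x[j]=U$ and the $j$-th node is $u$. The tree path $u=u_0,u_1,\dots,u_t=x$ lies in $\cT(U,x)$, so it is the same for all of them. The set $X\setminus U$ is a disjoint union of branches at children of $u_0,\dots,u_t$. For $i\ge1$, such a branch below $u_i$ comes after the branch at $u_{i-1}$, so its height is at least $i-1$.

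A branch $T$ contributes the factor $z^{|T|}=z\,w(T)$ to $z^{|X|-j}$, and each of the $\Delta$ neighbors of $u_i$ is the root of at most one branch. The sum of $z^{|X|-j}$ over these animals $X$ is therefore at most
\[
\bigl(1+z\psi(0)\bigr)^{\Delta}\prod_{i=1}^{t}\bigl(1+z\psi(i-1)\bigr)^{\Delta}
\le\exp\Bigl(4\sum_{h=0}^{k}\psi(h)\Bigr)\le\poly,
\]
by Lemma~\ref{lem:radius}. Summing over $u$ gives the following.

\begin{lemma}[Completions]\label{lem:prefix}
For every animal $U$ with $|U|=j\le k$ and every $x\in U$,
\[
\sum_{X\ni x:\ |X|\ge j,\ X_x[j]=U}z^{|X|-j}\le\poly .
\]
\end{lemma}

\block{Exchanging subgraphs.}
Let $X\in V^{(k)}$. An animal $Y$ with $|Y|\le k$ is \emph{attached} to $X$ if it is disjoint from $X$ and exactly one node $y\in Y$ has a neighbor in $X$. Let $x$ be the smallest such neighbor, and define
\begin{equation}\label{eq:path}
H_i=X_x[k-i]\cup Y_y[i]\qquad(0\le i\le|Y|).
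\end{equation}
Each $H_i$ lies in $V^{(k)}$, and each pair $(H_{i-1},H_i)$ is a move. The path starts at $X$, and we denote its end by $X*Y$. If $|Y|=k$ then $X*Y=Y$. We also put $X*\emptyset=X$.

\begin{lemma}[Congestion]\label{lem:swap}
In the sums below, $X\in V^{(k)}$ and $Y$ is attached to $X$.
\begin{itemize}
\item[(a)] For every $H\in V^{(k)}$, \ $\displaystyle\sum_{X,Y:\ |Y|<k,\ X*Y=H}z^{|Y|}\le\poly$.
\item[(b)] For every $f$, \ $\displaystyle\sum_{X,Y}\pi(X)\,z^{|Y|}\bigl(f(X)-f(X*Y)\bigr)^2\le\poly\,\cD(f)$.
\end{itemize}
\end{lemma}

\subsection{Mixing time of the Metropolis chain}

\block{Reference subgraphs.}
Let $\hat Z\sim\rho_v^{\beta_*}$. By Lemma~\ref{lem:spread}, $\Pr[|\hat Z|<k]\le k\chi_0/\chi_1\le0.002$ and $\E|\hat Z|\le9\chi_1^2$. Hence $k\le|\hat Z|\le9000\chi_1^2$ with probability at least $0.99$. Let $\nu_v$ be the distribution of $\hat Z_v[k]$ conditioned on this event. Lemma~\ref{lem:prefix} gives
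\begin{equation}\label{eq:nu}
\nu_v(Z)\le\poly\;z^{k-1}\qquad\text{for all }Z\in V^{(k)} .
\end{equation}
Since $v\in\hat Z_v[k]\subseteq\hat Z$, the bounds of Lemma~\ref{lem:avoid} remain true, with a larger $C$, when $\rho_v^{\beta_*}$ is replaced by $\nu_v$.

Fix $f$. Let $g(v)$ be a median of $f$ under $\nu_v$, and let $\bar g$ be the average of $g$ over $V$.

\block{Comparing adjacent roots.}
For an edge $uv$, take independent $X\sim\nu_u$ and $Z\sim\nu_v$. By the definition of a median, $|f(X)-f(Z)|\ge|g(u)-g(v)|$ with probability at least $1/4$. By Lemma~\ref{lem:avoid}(a), $X$ and $Z$ are bridged by $(u,v)$ with probability at least $7/8$. Therefore
\[
\bigl(g(u)-g(v)\bigr)^2\le8\sum_{X,Z\text{ bridged by }(u,v)}\nu_u(X)\,\nu_v(Z)\,\bigl(f(X)-f(Z)\bigr)^2 .
\]
Average this over the $n\Delta$ ordered edges. Each pair $(X,Z)$ occurs at most once, and then $Z$ is attached to $X$. Since $|V^{(k)}|z^{k-1}\le n\chi_0\le20n$, inequality~\eqref{eq:nu} bounds its coefficient by $\poly\,z^{2k-2}/(n\Delta)\le\poly\,\pi(X)z^k$. Lemma~\ref{lem:swap}(b) and the Poincar\'e inequality of $G$ now give
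\begin{equation}\label{eq:roots}
\frac1n\sum_v\bigl(g(v)-\bar g\bigr)^2\le\poly\;t_G\,\cD(f).
\end{equation}

\block{Comparing a subgraph with a root.}
Call $(H,v)\in V^{(k)}\times V$ \emph{open} if $Z\sim\nu_v$ is attached to $H$ with probability at least $2/3$. We always have $|f(H)-f(Z)|\ge|f(H)-g(v)|$ with probability at least $1/2$. So, for an open pair,
\[
\bigl(f(H)-g(v)\bigr)^2\le6\sum_{Z\text{ attached to }H}\nu_v(Z)\,\bigl(f(H)-f(Z)\bigr)^2 .
\]
Each $Z$ has $\nu_v(Z)>0$ for at most $k$ roots $v$. By~\eqref{eq:nu} and Lemma~\ref{lem:swap}(b),
\begin{equation}\label{eq:open}
\sum_{(H,v)\text{ open}}\pi(H)\,z\,\bigl(f(H)-g(v)\bigr)^2\le\poly\,\cD(f).
\end{equation}
An atypical subgraph need not belong to any open pair. It can, however, first grow a limb that leads away from it.

\begin{lemma}[Reaching an open pair]\label{lem:escape}
There is a random triple $(X,Y,v)$, with $X\sim\pi$ and with $Y$ either empty or attached to $X$ and of size less than $k$, such that for all $Y_0$ and $v_0$:
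\begin{itemize}
\item[(a)] $(X*Y,v)$ is always open;
\item[(b)] $\Pr[Y=Y_0\mid X]\le\poly\,z^{|Y_0|}$ and $\Pr[Y=Y_0,\ v=v_0\mid X]\le\poly\,z^{|Y_0|+1}$;
\item[(c)] $\Pr[v=v_0]\le2/n$.
\end{itemize}
\end{lemma}

For this triple,
\[
\Var_\pi f\le\E\bigl(f(X)-\bar g\bigr)^2\le3\,\E\bigl(f(X)-f(X*Y)\bigr)^2+3\,\E\bigl(f(X*Y)-g(v)\bigr)^2+3\,\E\bigl(g(v)-\bar g\bigr)^2 .
\]
The first term is at most $\poly\,\cD(f)$, by (b) and Lemma~\ref{lem:swap}(b). By (b) and Lemma~\ref{lem:swap}(a), $\Pr[X*Y=H,\ v=v_0]\le\poly\,\pi(H)z$. The second term is therefore at most $\poly\,\cD(f)$, by (a) and~\eqref{eq:open}. The third is at most $\poly\,t_G\cD(f)$, by (c) and~\eqref{eq:roots}. This proves~\eqref{eq:goal}.

Every move has transition probability at least $1/(2k^2\Delta)$, so the Dirichlet form of \mcmc{} is at least $\cD(f)/(4k^2)$. Its relaxation time is thus at most $\poly\,t_G$. As $\pi_{\min}\ge n^{-k}$, we have proved our main result.

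\begin{theorem}[Mixing time]\label{thm:main}
There is an absolute constant $\gamma$, and for every $B\ge1$ there is $\eta>0$, such that the following holds. Let $G$ be a connected vertex-transitive graph on $n$ nodes, let $2\le k<n$, and assume \textup{(A1)} and \textup{(A2)}. Then \mcmc{} satisfies
\[
\tau(\varepsilon)\le k^{\gamma}\;t_G\,\ln(n/\varepsilon)\qquad\text{for all }0<\varepsilon<1 .
\]
\end{theorem}

\subsection{Analysis of PSRW}

PSRW runs the lazy simple random walk on a state graph, with $k-1$ in place of $k$. Bressan~\cite{Bressan} studies the lazy simple random walk on the subgraph of $G^{(k)}$ formed by the moves. Both $G^{(k)}$ and this subgraph have degrees at most $k^2\Delta$, so both walks have Dirichlet form at least $\cD(f)/(4k^2)$.

Their degrees are also at least $\max\{1,\Delta-k+1\}\ge\Delta/k$. Indeed, \eqref{eq:goal} shows that the moves connect $V^{(k)}$. Moreover, a leaf of a spanning tree of $H$ can be replaced by any neighbor, outside $H$, of another node of $H$. Each stationary distribution is therefore within a factor $k^3$ of $\pi$, and the variance under it is at most $k^3\Var_\pi f$. Inequality~\eqref{eq:goal} gives the following.

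\begin{theorem}[Mixing time of the simple walks]\label{thm:psrw}
Under the hypotheses of Theorem~\ref{thm:main}, the lazy simple random walks on $G^{(k)}$ and on its subgraph of moves have mixing time at most $\poly\,t_G\ln(n/\varepsilon)$.
\end{theorem}

\subsection{Comparison of bounds}

Table~\ref{tab:bounds} compares the bounds for constant $\varepsilon$. One step of any of these walks examines $O(k^2\Delta)$ candidate neighbors. Under our hypotheses, an $\varepsilon$-uniform sample therefore costs $\poly\,\Delta\,t_G\ln(n/\varepsilon)$ operations, with no preprocessing.

\begin{table}[ht]
\centering
\caption{Mixing-time bounds for random walks on $k$-subgraphs.}\label{tab:bounds}
\begin{tabular}{lll}\toprule
Source & Graphs & Bound\\\midrule
Bressan et al.~\cite{BCKLP} & all & $\tilde O((k!)^2\Delta^{2k}n^2)$\\
Matsuno and Gionis~\cite{MG} & all & $O(k!\,k\,\Delta^k(D+k)\,n\ln n)$\\
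Bressan~\cite{Bressan}, specialized & regular & $k^{O(k)}\,t_{\rm mix}(G)\ln n$\\
Theorems~\ref{thm:main} and~\ref{thm:psrw} & vertex-transitive with (A1), (A2) & $k^{O(1)}\,t_G\ln n$\\\bottomrule
\end{tabular}
\end{table}

\section{Evaluation on graph families}\label{sec:families}

We now check (A1) and (A2) for concrete graphs. Since $\operatorname{tr}P^2=n/\Delta$, in any $\Delta$-regular graph
\begin{equation}\label{eq:trace}
\text{the fraction of eigenvalues of $P$ in $[\tfrac12,1]$ is at most }4/\Delta .
\end{equation}

\subsection{Hypercubes, tori and other Cartesian powers}

\block{Setting.}
Let $G$ be the $d$-th Cartesian power of a connected vertex-transitive graph $G_0$ with $n_0\ge2$ nodes, degree $\Delta_0$ and transition matrix $P_0$. Then $\Delta=d\Delta_0$, and two nodes have at most $2\Delta_0$ common neighbors. So (A1) holds when $d\ge2/\eta$.

A uniformly chosen eigenvalue of $I-P$ is the average of $d$ independent copies of a uniformly chosen eigenvalue $\lambda$ of $I-P_0$. Every connected regular graph satisfies $\Pr[0<\lambda\le x]\le C\sqrt x$ for all $x>0$~\cite{LOG}. Hence $\E e^{-s\lambda}\le1/n_0+Cs^{-1/2}$, and there is an absolute constant $t_0\ge4$ such that
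\[
e^{1/10}\,\E e^{-t\lambda/10}\le\theta:=\max\{n_0^{-1/2},\,t^{-1/4}\}\qquad\text{for }t\ge t_0 .
\]
If the average is at most $1/t$, then one copy is at most $1/2$, and the other $d-1$ sum to at most $d/t$. By~\eqref{eq:trace} and Markov's inequality, this has probability at most
\[
d\cdot\frac4{\Delta_0}\cdot e^{1/10}\theta^{d-1}\le\frac{5d^2\theta^{d-1}}{\Delta}\le\frac{\theta^{d/2}}{\Delta}=\frac{\max\{n^{-1/4},t^{-d/8}\}}{\Delta}
\]
once $d$ is large, because $\theta\le2^{-1/2}$. This is at most $t^{-50}/\Delta$ if $d\ge400$ and $t\le n^{1/200}$. For $t<t_0$ we use~\eqref{eq:trace}. So (A2) holds with the absolute constant $B=4t_0^{50}$ whenever $k\le n^{1/100}$.

\begin{corollary}[Cartesian powers]\label{cor:powers}
There is an absolute constant $d_0$ such that $\tau(\varepsilon)\le k^\gamma t_G\ln(n/\varepsilon)$ for every $d$-th Cartesian power of a connected vertex-transitive graph, provided that $d\ge d_0$ and $2\le k\le n^{1/100}$.
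\end{corollary}

For the hypercube $t_G=d/2$, and for the torus of side $q$ we have $t_G\le dq^2$.

\subsection{Expanders}

\block{Setting.}
Suppose that $t_G\le b$, where $b\ge1$. For $t>b$, the only eigenvalue in $[1-1/t,1]$ is $1$. For $t\le b$ we use~\eqref{eq:trace}. So (A2) holds with $B=4b^{50}$ whenever $k\le(n/\Delta)^{1/25}$.

\begin{corollary}[Expanders]\label{cor:expanders}
For every $b\ge1$ there is $\eta>0$ such that every connected vertex-transitive graph with $t_G\le b$ that satisfies \textup{(A1)} has $\tau(\varepsilon)\le b\,k^\gamma\ln(n/\varepsilon)$ for $2\le k\le(n/\Delta)^{1/25}$.
\end{corollary}

\subsection{Lattice animals}

\block{Setting.}
Let $a_k$ be the number of $k$-node animals of $\Z^d$ up to translation, and let $\mu_d=\lim a_k^{1/k}$, which exists by concatenation~\cite{Klarner}. In the torus of side $q$, an animal with fewer than $q$ nodes misses a value in every coordinate. It therefore lifts isomorphically to $\Z^d$ and has exactly $n$ translates. A transition of the chain involves an animal with $k+1$ nodes. So, for $q=k+2$, the chains on the torus and on $\Z^d$ coincide when observed up to translation, and Corollary~\ref{cor:powers} applies.

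Now fix $k$ and let $q\to\infty$, with $z=\beta_*/\Delta$ depending on $q$. Summing~\eqref{eq:nu} over $Z$ gives $1\le\poly\,z^{k-1}ka_k$. Also $ja_jz^{j-1}\le\chi_0\le20$ for all $j<q$, so $\limsup z\le1/\mu_d$.

\begin{corollary}[Lattice animals]\label{cor:lattice}
Let $d\ge d_0$ and $k\ge2$. On the $k$-node animals of $\Z^d$, taken up to translation, \mcmc{} has mixing time at most $\poly\,d\,(d+\ln\varepsilon^{-1})$. Moreover, $a_k\ge\mu_d^{\,k-1}/\poly$.
\end{corollary}

For comparison, the lower bound of Bui~\cite{Bui} for $d=2$ loses a factor $k^{O(\ln k)}$. Exact asymptotics in high dimension are known for the related model of bond trees~\cite{HS92}.

\section{Conclusion}\label{sec:conclusion}

On vertex-transitive graphs satisfying (A1) and (A2), walking on $k$-subgraphs is slower than walking on nodes by at most a polynomial factor in $k$, as measured by the relaxation time. Three questions remain open. The first is the true exponent of $k$; ours inherits the constant in Lemma~\ref{lem:radius} and is far too large to guide practice. The second is the behavior when $k$ is comparable to $n$. The third is polynomial mixing on lattices of low dimension, where the avoidance estimates are expected to fail.

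\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Lemma~\ref{lem:spread}: Spread}

\block{Kernels.}
A \emph{kernel} is a nonnegative $V\times V$ matrix that is invariant under the automorphisms of $G$. All row sums and column sums of a kernel $K$ have the same value, denoted $|K|$. Its largest entry is $\|K\|_\infty$, and $\|KK'\|_\infty\le\min\{|K|\,\|K'\|_\infty,\ \|K\|_\infty|K'|\}$. Inequalities between matrices are entrywise. For $f:V\to\mathbb R$ put
\[
\cE_K(f)=\tfrac12\sum_{x,y}K(x,y)\bigl(f(x)-f(y)\bigr)^2=|K|\,\|f\|_2^2-\langle f,Kf\rangle .
\]
This is monotone in $K$ and unchanged by transposing $K$. By Cauchy--Schwarz, for kernels $Q_1,\dots,Q_j$,
\begin{equation}\label{eq:product}
\cE_{Q_1\cdots Q_j}\le j\sum_{i}\cE_{Q_i}\prod_{l\ne i}|Q_l| .
\end{equation}
Put $K_0=I$ and $K_m=PS_m$ for $m\ge1$. For $0<p\le1$ put
\[
S(p)=\sum_{m\ge1}p^mS_m,\qquad\sigma(p)=|S(p)|,\qquad W(p)=\sum_{m\ge0}p^mK_m=I+PS(p).
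\]
These sums are finite, and $\sigma(1)=\beta\chi_1$.

\block{Cutting an animal.}
Suppose that $d_X(x,y)=i+j-1$. Delete the $i$-th edge of the path from $x$ to $y$ in $\cT(X,x)$. The two parts $X',X''$ determine $X$, and $\beta w(X)=\beta w(X')\cdot\Delta^{-1}\cdot\beta w(X'')$. Hence
\begin{equation}\label{eq:sub}
S_{i+j}\le S_iPS_j .
\end{equation}
If we first apply Cauchy--Schwarz along the path, and then cut at each of its edges in turn, we get
\begin{equation}\label{eq:gradient}
S_m(x,y)\bigl(f(x)-f(y)\bigr)^2\le m\sum_{i+j=m}\ \sum_{u,v}S_i(x,u)P(u,v)S_j(v,y)\bigl(f(u)-f(v)\bigr)^2 .
\end{equation}
Given $u,x,a\in X$, let $c$ be the last common ancestor of $x$ and $a$ in $\cT(X,u)$. If $x\ne c$, cut off the branch at the child of $c$ that leads to $x$, and do the same for $a$. This gives
\begin{equation}\label{eq:three}
\beta\sum_{X\ni u,x,a:\ d_X(u,x)=m-1}w(X)\le\sum_{i=1}^m\sum_cS_i(u,c)\,K_{m-i}(c,x)\,W(1)(c,a).
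\end{equation}
Write $\Phi=S(1)W(1)$. Summing~\eqref{eq:three} over $m$ and $x$, and then also over $a$, we obtain for $\beta\ge1/10$
\begin{equation}\label{eq:onepoint}
\Pr_{X\sim\rho_u^\beta}[a\in X]\le\frac{1+\sigma(1)}{\sigma(1)}\,\Phi(u,a)\le11\,\Phi(u,a),\qquad\chi_2\le\chi_1(1+\beta\chi_1)^2 .
\end{equation}

\block{The continuity argument.}
Define the continuous function
\[
\Theta(\beta)=\max\Bigl\{\max_{m\ge1}|S_m|,\ \max_{m\ge2}\frac{\Delta m^8\|S_m\|_\infty}{C_0}\Bigr\}.
\]
At $\beta=1/10$ we have $S_1\le I/5$. So $S_m\le5^{-m}P^{m-1}$ by~\eqref{eq:sub}, and $\Theta(1/10)\le1$ if $C_0$ is large. We will show that
\begin{equation}\label{eq:boot}
\beta\in[1/10,\beta_*]\ \text{ and }\ \Theta(\beta)\le2\quad\Longrightarrow\quad\Theta(\beta)\le1.01 .
\end{equation}
By continuity, $\Theta\le2$ then holds on the whole interval. The remaining claims of the lemma follow from $\beta\le\beta\chi_0=|S_1|\le2$ and~\eqref{eq:onepoint}. So assume the left side of~\eqref{eq:boot}.

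\block{Step 1: products of kernels.}
A \emph{chain} is a product of at most ten factors, each equal to $P$ or to some $S_m$. Its \emph{length} is the sum of the lengths of its factors, where $P$ has length $1$ and $S_m$ has length $m-1$. We claim that a chain $Q$ of length $\ell$ satisfies, for all $x\ne y$,
\begin{equation}\label{eq:chain}
Q(x,y)=0\ \ (\ell=0),\qquad Q(x,y)\le\delta\ell^{-7}\ \ (\ell\ge1),\qquad\Delta\,Q(x,y)\le\delta\ell^{-7}\ \ (\ell\ge2).
\end{equation}
A chain of length $0$ is a multiple of $I$. If $\ell\ge1$, some factor has length at least $\ell/10$, and the others have row sums at most $2$. Hence $\Delta\|Q\|_\infty\le CC_0\ell^{-8}$. As $\Delta\ge1/\eta$, this proves the second claim. It also proves the third for $\ell\ge CC_0/\delta$.

For smaller $\ell$, use $Q\le2^{\ell+10}P^\ell$, which follows from~\eqref{eq:sub}. Condition (A1) gives $\Delta P^2(x,y)\le\eta$ for $x\ne y$. Consequently $\Delta\|P^\ell\|_\infty\le\Delta\|P^3\|_\infty\le\eta+1/\Delta\le2\eta$ for $\ell\ge3$. Taking $\eta$ small completes the proof of~\eqref{eq:chain}.

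\block{Step 2: the error in~\eqref{eq:sub}.}
Let $R_{mm'}=S_mPS_{m'}-S_{m+m'}$, which is a kernel. The entry $(S_mPS_{m'})(x,y)$ is a sum over tuples $(X,u,v,Y)$. The tuples in which $X,Y$ are bridged by $(u,v)$ have distinct unions, because $uv$ is the $m$-th edge of every shortest path from $x$ to $y$ in $X\cup Y$. Each such union contributes the same weight to $S_{m+m'}(x,y)$ as its tuple does to $(S_mPS_{m'})(x,y)$. So $R_{mm'}(x,y)$ is at most the weight of the other tuples.

Let $\Lambda=I+\Delta P$. In each of the other tuples there are $a\in X$ and $b\in Y$ with $\Lambda(a,b)=1$ and $(a,b)\ne(u,v)$. Applying~\eqref{eq:three} to both $X$ and $Y$ gives
\begin{equation}\label{eq:error}
R_{mm'}\le\sum_{i\le m,\ j\le m'}K_{m-i}^{\top}\,L_{ij}\,K_{m'-j},
\end{equation}
where
\[
L_{ij}(c,c')=\sum_{u,v}S_i(c,u)P(u,v)S_j(v,c')\sum_{(a,b)\ne(u,v)}W(1)(c,a)\,\Lambda(a,b)\,W(1)(c',b).
\]
Let $L=\sum_{i,j\ge1}L_{ij}$. We show that $|L|\le C\delta$ and $\cE_L\le C\delta\,\cE_P$.

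For an edge $uv$ put
\[
\Gamma(u,v)=\sum_{(a,b)\ne(u,v)}\Phi(u,a)\,\Lambda(a,b)\,\Phi(v,b).
\]
Expand this into the terms $(S_iK_r\Lambda K_s^\top S_j)(u,v)$ with $i,j\ge1$ and $r,s\ge0$, and put $\ell=i+j+r+s-2$. The term with $\ell=0$ forces $(a,b)=(u,v)$, so it is absent. There are at most $4\ell^3$ terms for each $\ell\ge1$. Each is a chain of length $\ell$ plus $\Delta$ times a chain of length $\ell+1$. By~\eqref{eq:chain},
\begin{equation}\label{eq:Gamma}
\Gamma(u,v)\le\sum_{\ell\ge1}4\ell^3\cdot2\delta\ell^{-7}\le C\delta,\qquad|L|=\frac1n\sum_{u,v}P(u,v)\Gamma(u,v)\le C\delta .
\end{equation}

Expand $\cE_L(f)$ over $(i,j,r,s)$ in the same way. Bound $(f(c)-f(c'))^2$ by three times the sum of the squared differences on $(c,u)$, $(u,v)$ and $(v,c')$, and apply~\eqref{eq:gradient} to the first and the last. The term $(i,j,r,s)$ is then at most a sum of $i+j-1\le\ell+1$ expressions of the form
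\[
3(\ell+1)\cdot\tfrac12\sum_{u',v'}P(u',v')\bigl(f(u')-f(v')\bigr)^2\,(Q+\Delta Q')(v',u').
\]
Here $Q$ and $Q'$ are the chains, of lengths $\ell$ and $\ell+1$, obtained by opening the closed loop at the step $(u',v')$. They have at most nine factors. Since $u'\ne v'$, \eqref{eq:chain} gives
\[
\cE_L\le\sum_{\ell\ge1}4\ell^3\cdot3(\ell+1)^2\cdot2\delta\ell^{-7}\,\cE_P\le C\delta\,\cE_P .
\]

From now on write $S$, $W$ and $\sigma$ for their values at $p$, and let $R=\sum_{m,m'}p^{m+m'}R_{mm'}$. By~\eqref{eq:error}, $|R_{mm}|\le4|L|$ and $R\le p^2W^\top LW$. Since $\sigma\ge p/10$, we have $p|W|=p(1+\sigma)\le11\sigma$. By~\eqref{eq:product}, $\cE_W=\cE_{PS}\le2(\sigma\cE_P+\cE_S)$ and $\cE_R\le3p^2\bigl(|W|^2\cE_L+2|W||L|\cE_W\bigr)$. If $\delta$ is below a suitable absolute constant, we conclude that
\begin{equation}\label{eq:small}
|R_{mm}|\le\frac1{100},\qquad|R|\le\frac{\sigma^2}{100},\qquad\cE_R\le\frac{\sigma^2\cE_P+\sigma\cE_S}{100}.
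\end{equation}
If $m$ maximizes $|S_m|$, then $|S_m|\ge|S_{2m}|\ge|S_m|^2-0.01$. Therefore
\begin{equation}\label{eq:mass}
|S_m|\le1.01\qquad\text{for all }m .
\end{equation}

\block{Step 3: eigenvalues.}
With primes denoting derivatives in $p$, the definition of $R$ reads
\[
pS'=S+SPS-R,\qquad\text{and hence}\qquad p\sigma'=\sigma+\sigma^2-|R| .
\]
The matrix $M=S/\sigma$ is symmetric and stochastic. It extends analytically to $p=0$, with $M(0)=I$, and satisfies
\[
\frac p\sigma\,M'=MPM-M+\frac{|R|M-R}{\sigma^2}.
\]
By Rellich's theorem~\cite[Section~II.6]{Kato}, an analytic one-parameter family of symmetric matrices has eigenvalues and an orthonormal eigenbasis that can be chosen analytically. Let $\mu=\mu(p)$ be one of these eigenvalues, with unit eigenvector $\phi$, and let $y=\cE_P(\phi)\in[0,2]$. Then $\mu'=\langle\phi,M'\phi\rangle$ and $\cE_S(\phi)=\sigma(1-\mu)$, and
\[
\frac p\sigma\,\mu'=\mu^2(1-y)-\mu+\frac{\cE_R(\phi)-|R|(1-\mu)}{\sigma^2}.
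\]
We apply~\eqref{eq:small} in two ranges. When $\mu=-1/2$, the right side is at least $-\frac14+\frac12-\frac3{200}>0$. As $\mu(0)=1$, it follows that $\mu>-1/2$ throughout. When $3/4\le\mu\le1$, the right side is at most
\[
-\mu(1-\mu)-\mu^2y+\frac{y+1-\mu}{100}\le-\frac{1-\mu}2 .
\]
So $\mu$ cannot cross $3/4$ upwards. Moreover, $(\ln(1+\sigma))'\le\sigma/p$, so $(1-\mu)/\sqrt{1+\sigma}$ is nondecreasing as long as $\mu\ge3/4$.

Let $p\ge1/2$. Since $\sigma(1/2)\le2$, every eigenvalue with $\mu(p)>3/4$ satisfies $1-\mu(1/2)\le1/(2\sqrt{\sigma(p)})$. Animals with two nodes give $S_2\ge\beta^2P$, and therefore $\cE_{M(1/2)}\ge\cE_P/800$. Let $\kappa(p)$ be the number of eigenvalues of $M(p)$ outside $[-3/4,3/4]$. By the min--max principle, $\kappa(p)$ is at most the number of eigenvalues of $P$ in $[1-1/t,1]$, where $t=\sqrt{\sigma(p)}/400$. We have $t\le\sqrt k$, because $\sigma(p)\le\beta\chi_1\le2\cdot10^4k$. Condition (A2) gives
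\begin{equation}\label{eq:rank}
\kappa(p)\le\frac{CBn}{\Delta\,\sigma(p)^{25}}\qquad\text{whenever }p\ge\tfrac12\text{ and }\sigma(p)\ge800^2 .
\end{equation}

\block{Step 4: pointwise bounds.}
Let $T\ge T_0$ be an integer, where $T_0$ is a large absolute constant. Put
\[
p=1-T^{-1/2},\qquad A=\frac p{1-p}=\sqrt T-1,\qquad J=\lceil40\ln T\rceil .
\]
Take independent $m_1,\dots,m_{2J}$ with $\Pr[m_i=m]=p^m/A$ for $m\ge1$. Their sum has mean $2J\sqrt T$, so it is less than $T$ with probability at least $1/2$. On that event, \eqref{eq:sub} gives $S_T\le S_{m_1}P\cdots S_{m_{2J}}P\sum_{m\le T}S_m$. Taking expectations,
\begin{equation}\label{eq:ST}
\|S_T\|_\infty\le4T\,(\sigma/A)^{2J}\,\|(MP)^{2J}\|_\infty .
\end{equation}
If $\sigma\le A/2$, the right side is at most $4T\cdot4^{-J}/\Delta\le T^{-8}/\Delta$.

Suppose that $\sigma>A/2$. By~\eqref{eq:mass}, $(\sigma/A)^{2J}\le1.01^{2J}\le T$. By~\eqref{eq:rank}, $\kappa=\kappa(p)\le CBnT^{-25/2}/\Delta$. Write $M=M_0+M_1$, where $M_0$ has operator norm at most $3/4$ and $M_1$ has rank $\kappa$. The matrix $Q=(MP)^J$ differs from $(M_0P)^J$ by a matrix of rank at most $J\kappa$ and operator norm at most $2$. In the Frobenius norm $\|P\|_F^2=n/\Delta$, so
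\[
\|Q\|_F^2\le2(3/4)^{2J}\,n/\Delta+8J\kappa .
\]
Every row and every column of the kernel $Q$ has squared norm $\|Q\|_F^2/n$. Hence $\|Q^2\|_\infty\le\|Q\|_F^2/n$, and~\eqref{eq:ST} gives
\[
\Delta\|S_T\|_\infty\le4T^2\bigl(2T^{-23}+CBJ\,T^{-25/2}\bigr)\le CB\,T^{-8}.
\]
For $2\le T<T_0$, \eqref{eq:sub} gives $\Delta\|S_T\|_\infty\le2^T$. None of the constants in this step depends on $C_0$. Taking $C_0$ to be a large absolute multiple of $B$, we get $\Delta T^8\|S_T\|_\infty\le C_0$ for all $T\ge2$. Together with~\eqref{eq:mass}, this proves~\eqref{eq:boot}.\qed

\subsection{Lemma~\ref{lem:avoid}: Avoidance}

The entries of $\Phi$ increase with $\beta$, so in~\eqref{eq:onepoint} we may use $\Phi$ at $\beta_*$. There $\Theta\le2$, so \eqref{eq:chain} and~\eqref{eq:Gamma} hold. We use a union bound in each case.

The probability in (a) is at most $121\,\Gamma(u,v)\le C\delta$.

The probability in (b) is at most $11\,(P\Phi\Lambda)(u,x)$, and that in (c) is at most
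\[
121\sum_vP(u,v)\,(\Phi\Lambda\Phi^\top P)(v,u).
\]
Both matrices are evaluated off the diagonal. Both expand into terms $Q+\Delta Q'$, where $Q,Q'$ are chains of lengths $\ell\ge1$ and $\ell+1$, with at most $C\ell^3$ terms for each $\ell$. By~\eqref{eq:chain}, both probabilities are at most $C\delta$.\qed

\subsection{Lemma~\ref{lem:radius}: Radius}

\block{Sizes.}
Let $\beta\in[1/10,\beta_*]$. Fix a node $c$. Take three independent uniform neighbors $v_1,v_2,v_3$ of $c$, independent animals $X_i\sim\rho_{v_i}^\beta$, and uniform nodes $x_i\in X_i$. By Lemma~\ref{lem:avoid}(a) and (c), with probability at least $1/2$ the sets $X_i$ are disjoint, there are no edges between them, and $\{c\},X_i$ are bridged by $(c,v_i)$ for each $i$.

For such an outcome put $X=\{c\}\cup X_1\cup X_2\cup X_3$. The outcome has probability $w(X)/(\beta\chi_1)^3$. It is determined, together with $c$, by $(X,x_1,x_2,x_3)$, because $c$ is the only node whose removal puts $x_1,x_2,x_3$ in three different components. Summing over $c$,
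\[
\tfrac n2(\beta\chi_1)^3\le\sum_X|X|^2(|X|-1)\,w(X)=n(\chi_2-\chi_1)=n\beta\,\frac{d\chi_1}{d\beta}.
\]
So $\chi_1^{-2}$ decreases at rate at least $\beta^2\ge1/100$, and
\begin{equation}\label{eq:sqrt}
\chi_1(\beta)\le10\,(\beta_*-\beta)^{-1/2}.
\end{equation}
This also holds for $\beta<1/10$, where $\chi_1\le2$.

For an integer $m\ge2$, integrate $d\chi_0/d\beta\le\chi_1/\beta$ from $(1-1/m)\beta_*$ to $\beta_*$. Over this interval $\chi_0$ increases by at most $Cm^{-1/2}$, while every animal with more than $m$ nodes gains at least half of its final weight. Together with $\chi_0\le20$, this gives an absolute constant $C_1$ such that, at $\beta_*$,
\[
\sum_{X\ni o:\ |X|>m}w(X)\le C_1m^{-1/2}\qquad\text{for all real }m>0 .
\]

\block{Radii.}
Let $h\ge1$ be an integer and $\xi>0$. Suppose that $(X,o)$ has radius at least $3h$ and $|X|\le\xi h^2$. Let $j\ge h$ be the first level of $\cT(X,o)$ with at most $\xi h$ nodes. Then $j<2h$, and some node $y$ on level $j$ has a branch $X''$ of height at least $h$. Let $X'$ be $X$ without the proper descendants of $y$. Then $w(X)=w(X')w(X'')$, and $(X',o)$ has radius at least $h$. The animal $X'$ determines $j$, and leaves at most $\xi h$ choices for $y$. Hence
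\begin{equation}\label{eq:KN}
\psi(3h)\le\frac{C_1}{\sqrt\xi\,h}+\xi h\,\psi(h)^2 .
\end{equation}
Put $C_2=\max\{20,216C_1^2\}$ and $\xi=1/(6C_2)$. If $h\psi(h)\le C_2$, then~\eqref{eq:KN} gives $3h\,\psi(3h)\le C_2/2+C_2/2$. Since $\psi(1)\le\psi(0)\le20$, we have $h\psi(h)\le C_2$ whenever $h$ is a power of $3$. The lemma follows because $\psi$ is nonincreasing.\qed

\subsection{Lemma~\ref{lem:swap}: Congestion}

Let $Y$ be attached to $X$, with $x,y$ as in~\eqref{eq:path}. Let $U=X_x[i]$ and $U'=Y_y[i']$ be nonempty. No node of $U'\setminus\{y\}$ has a neighbor in $U$, so $U$ is the component of $x$ in $(U\cup U')\setminus\{y\}$. Thus $U\cup U'$, $x$ and $y$ determine $U$ and $U'$.

(a) Given $H$, there are at most $k^2$ choices of $(x,y)$. Each determines $Y$ and $U=X_x[k-|Y|]$. Since $z^{|Y|}=z^{|X|-|U|}$, Lemma~\ref{lem:prefix} bounds the sum over $X$ by $\poly$.

(b) Suppose that a given move $(H,H')$ equals $(H_{i-1},H_i)$ on the path of $(X,Y)$. Then $H\cup H'$ is the union of $U=X_x[k-i+1]$ and $U'=Y_y[i]$. There are at most $(k+1)^2$ choices of $(x,y)$, and each determines $U$ and $U'$. We have
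\[
z^{|Y|}=z\cdot z^{|X|-|U|}\cdot z^{|Y|-|U'|}.
\]
Two applications of Lemma~\ref{lem:prefix} show that the sum of $z^{|Y|}$ over all pairs whose path uses $(H,H')$ is at most $\poly\,z\le\poly/\Delta$. Every path has at most $k$ moves, so Cauchy--Schwarz along each path gives the claim.\qed

\subsection{Lemma~\ref{lem:escape}: Reaching an open pair}

Given $X$, we describe a random \emph{trial} that produces a node $v$, followed by an auxiliary sample $Z\sim\nu_v$. We also define a \emph{failure} event, which has probability at most $0.04$ for every $X$. Outside this event, $X$ and the trial determine a set $Y$ of the required kind, and $Z$ is attached to $X*Y$.

Call the trial \emph{good} if, given the trial, the probability of failure over $Z$ is at most $1/3$. For a good trial, $Y$ is defined and $(X*Y,v)$ is open. By Markov's inequality, the trial is good with probability at least $1/2$. We draw $X\sim\pi$, and then a trial conditioned on being good. This gives (a), and at most doubles every probability. Before conditioning, $v$ will be uniform on $V$, because its distribution is invariant under automorphisms. This gives (c). It remains to define the trial and to check (b).

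\block{Case $k<k_0$.}
Let $Y=\emptyset$, let $u$ be uniform in $X$, and let $v$ be a uniform neighbor of $u$. Failure means that $\{u\},Z$ are not bridged by $(u,v)$, or that $Z$ meets $N[X\setminus\{u\}]$. By Lemma~\ref{lem:avoid}(a) and (b), this has probability at most $Ck_0\delta\le0.04$. Property (b) holds because $1/\Delta\le10z$.

\block{Case $k\ge k_0$.}
Put $s=\sqrt k/30$, which is at least $2000$ if $k_0$ is large. Choose $\beta_1\in[1/10,\beta_*]$ with $\chi_1(\beta_1)=s$. The trial draws, in this order, a uniform node $x_0\in X$, a uniform neighbor $y_0$ of $x_0$, an animal $\hat Y\sim\rho_{y_0}^{\beta_1}$, a uniform node $u\in\hat Y$, and a uniform neighbor $v$ of $u$. Failure is the union of three events.

\begin{itemize}
\item \emph{$|\hat Y|\ge k$.} Since $\E|\hat Y|\le9s^2=k/100$, this has probability at most $0.01$.

\item \emph{$\hat Y,Z$ are not bridged by $(u,v)$.} At the cost of a factor $2$, replace $Z$ by $\hat Z\sim\rho_v^{\beta_*}$. The probability then does not depend on $y_0$, so we may take $y_0$ uniform. In that case $y_0$ and $u$ play symmetric roles, and $\hat Y\sim\rho_u^{\beta_1}$ given $u$. By Lemma~\ref{lem:avoid}(a), the probability is at most $C\delta\le0.01$.

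\item \emph{$Z$ meets $N[X]$.} Let $m=d_{\hat Y}(y_0,u)+1$. Given $y_0$, the pair $(m,u)$ has distribution $S_m(y_0,u)/(\beta_1s)$, with $S_m$ taken at $\beta_1$. Lemma~\ref{lem:spread} gives $\Pr[m\le s/2000]\le0.01$ and, for every node $v_0$,
\[
\Pr[m>s/2000,\ v=v_0]\le\frac{CC_0}{\Delta s^8}\le\frac{CC_0}{\Delta k^4}.
\]
For every node $a$ we have $\sum_{v_0}\Pr_{Z\sim\nu_{v_0}}[a\in Z]\le2\chi_2(\beta_*)/\chi_1(\beta_*)\le Ck^2$. Also $|N[X]|\le2k\Delta$. So the event has probability at most $0.01+CC_0/k\le0.02$, if $k_0$ is large.
\end{itemize}

Suppose that none of these events occurs. Then $u\notin X$, since otherwise $v\in Z\cap N[X]$. Let $Y=\hat Y_u[j]$, where $j$ is the least index for which this set meets $N[X]$. Such an index exists because $y_0\in N[X]$. The last node $y$ of $Y$ is its only node in $N[X]$. We have $y\notin X$, because either $y=u$, or the parent of $y$ lies outside $N[X]$. So $Y$ is attached to $X$, and $|Y|<k$. Since $u\in X*Y\subseteq X\cup\hat Y$, the animal $Z$ is attached to $X*Y$.

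Finally, given $X$, each value of $y_0$ has probability at most $1/\Delta$. As $\beta_1\le\beta_*$, a given pair $(\hat Y,u)$ with $|\hat Y|<k$ therefore has probability at most $k\,z^{|\hat Y|-1}/\Delta\le10k\,z^{|\hat Y|}$. Sum this over $u\in Y_0$ and over the animals $\hat Y$ with $\hat Y_u[\,|Y_0|\,]=Y_0$. By Lemma~\ref{lem:prefix}, the result is at most $\poly\,z^{|Y_0|}$. Prescribing $v$ as well contributes a further factor of at most $1/\Delta\le10z$. This proves (b).\qed

\end{document}
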